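# Detectability of symmetric stable and infinitely divisible processes in Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A centred Gaussian process with nonsingular covariance matrices is observed either alone or with an independent, symmetric, infinitely divisible process without Gaussian part added to it. We determine when the two cases can be told apart, with no assumption on the dependence structure of either process. In finite samples, the total variation distance is comparable to the minimum of one and the $L^1$ norm of an explicit score, with absolute constants. Consistent testing is possible exactly when this norm diverges. For countably many observations we obtain necessary and sufficient conditions for equivalence and for singularity, and a trichotomy replaces the Feldman–Hájek dichotomy. For finite sums of independent symmetric stable processes, the conditions reduce to exponential moments of the inner product of two independent terms of a LePage series. As an application, we add a symmetric $\beta$-stable, $H$-self-similar process with stationary increments, other than a random line, to a fractional Brownian motion of index $H_0$ on $[0,1]$. The laws are singular if $H-H_0\le 1/4$ and equivalent if $H-H_0>1/\beta$. Every number strictly between $1/4$ and $1/\beta$ is the exact threshold for some such process.

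## 1 Introduction

### 1.1 Overview

A symmetric infinitely divisible process without Gaussian part is a process $Y$ satisfying

$$
\mathbb E\exp\Big(i\sum_k\lambda_kY_{t_k}\Big)=\exp\Big(-\int\Big[1-\cos\sum_k\lambda_kh(t_k)\Big]\nu(dh)\Big)
$$

for a symmetric measure $\nu$ on path space, its Lévy measure. It is a superposition of the points of a Poisson process with intensity $\nu$, which we call jumps. Examples include all symmetric $\beta$-stable processes with $0<\beta<2$, their independent sums, and moving averages driven by symmetric pure-jump Lévy processes. We study the model

$$
X=G+Y,\tag{1.1}
$$

where $G$ is a centred Gaussian process independent of $Y$.

Mies and Podolskij (2023) estimate the parameters of (1.1) when $G$ is a sum of fractional Brownian motions and $Y$ is a sum of linear fractional stable motions. Suppose that the roughest component is Gaussian with Hurst index $H_0$. From high-frequency data on $[0,1]$, their first estimator recovers a $\beta$-stable component of index $H$ if $H<H_0+1/(2\beta)$. Their second recovers the leading stable component if $H<H_0+1/\beta$. They ask whether such conditions are sharp.

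Behind this lies a question that does not refer to any parametric model:

*Which infinitely divisible processes can a given Gaussian process conceal?*

If $Y$ were Gaussian, the Feldman–Hájek theorem would give the answer: the laws of $G+Y$ and $G$ are equivalent if the covariance of $Y$ is Hilbert–Schmidt relative to that of $G$, and singular otherwise. A stable process has no covariance, and the likelihood ratio is an average over an infinite configuration of interacting jumps.

We answer the question for every symmetric $Y$ and every $G$ with nonsingular covariance matrices. The main finding is that the interaction between jumps does not affect the answer. Replace $\nu$ by $t\nu$ and differentiate the likelihood ratio of $n$ observations at $t=0$. The resulting score $A_n$ is linear in $\nu$. We prove that the total variation distance at $t=1$ is comparable to $1\wedge\mathbb E|A_n|$, with absolute constants. Moreover, the laws of $G+Y$ and $G$ are singular if and only if $\mathbb E|A_n|\to\infty$, and equivalent if and only if $A_n$ converges in $L^1$.

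For stable processes the criterion no longer involves a Gaussian expectation. Let $\langle\cdot,\cdot\rangle_n$ be the inner product given by the inverse covariance matrix of the first $n$ observations of $G$. The laws are equivalent if and only if $Y$ has a LePage series $\sum_k\varepsilon_k\Gamma_k^{-1/\beta}V_k$ with

$$
\sup_n\mathbb E\cosh\big(c\langle V_1,V_2\rangle_n\big)<\infty\tag{1.2}
$$

for every $c>0$. They are singular if and only if no LePage series satisfies (1.2) for any $c>0$.

### 1.2 Related work

We know of no earlier criterion of this generality in terms of the Lévy measure. The closest results fall into three groups.

(i) **Mixed fractional processes.** The Gaussian dichotomy is due to Feldman (1958) and Hájek (1958). Devroye, Mehrabian and Reddad (2018) give a dimension-free version in total variation. For sums of fractional Brownian motions, Cheridito (2001) and van Zanten (2007) found the critical gap $1/4$. Aït-Sahalia and Jacod (2012) treat sums of stable Lévy processes, and Chong, Delerue and Mies (2022) treat mixed semimartingales. Mies and Podolskij (2023) give sufficient conditions for identifiability in the mixed fractional stable model.

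(ii) **Infinitely divisible laws.** Absolute continuity is completely understood for Lévy processes, whose jumps can be read from the path (Sato, 1999, Section 33). For general processes, sufficient conditions follow by comparing the Poisson measures (Gikhman and Skorokhod, 1966) or by placing the perturbation in the Cameron–Martin space; see Kania (2025) for recent results of the second type. Mariucci and Reiß (2018) and Carpentier, Duval and Mariucci (2021) bound total variation distances for discretely observed Lévy processes.

(iii) **Random shifts of Gaussian measures.** An exponential moment of the inner product of two independent copies of a signal is the classical second-moment condition, often applied after truncation (Ingster and Suslina, 2003). It is not necessary, as sparse mixtures show (Donoho and Jin, 2004). Kahane (1985) conjectured an exponential-moment characterization of nondegenerate multiplicative chaos, which Sato and Tamashiro (1994) disproved. Shamov (2016) identified subcritical chaos with absolutely continuous random shifts. He also proved that all polynomial moments of the inner product are then finite after an equivalent change of measure. Theorem 3.2 shows that for symmetric stable shifts a criterion of Kahane's type is exact.

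The proofs borrow several ideas. The upper bound in Theorem 2.1 is a semigroup estimate in the manner of Le Cam (1960). Lower tails of convex functions are controlled through Ehrhard's inequality, as in Paouris and Valettas (2018). Lemma A.2 combines the space of Bargmann (1961) with reverse hypercontractivity, whose use for strong converses is due to Liu, van Handel and Verdú (2019).

### 1.3 Outline of the paper

Section 2 states the finite-sample bounds. Section 3.1 gives the criteria for processes, Section 3.2 applies them to self-similar processes, and Section 3.3 discusses their scope. Appendix A collects inequalities for convex sets and Gaussian measures. Appendix B contains the proofs.

### 1.4 Notation

We write $\gamma$ for the standard Gaussian law and $d_{TV}(P,Q)=\sup_B|P(B)-Q(B)|$. The symbols $\ll$, $\sim$ and $\perp$ denote absolute continuity, equivalence and singularity. Positive and negative parts are $x^+$ and $x^-$. A prime on a random object denotes an independent copy. A *weight* is a measurable function with values in $[0,1]$. Constants $c,C$ may change between lines. Outside Section B.6 they are absolute unless a subscript indicates otherwise.

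## 2 Total variation bounds for infinitely divisible vectors in Gaussian noise

Let $Z$ be standard Gaussian in $\mathbb R^d$. Any nonsingular covariance reduces to this case by a linear map. Let $\nu$ be a symmetric Lévy measure on $\mathbb R^d$, and let $(L_t)_{t\ge0}$ be a Lévy process independent of $Z$ with

$$
\mathbb Ee^{i\langle\lambda,L_t\rangle}=\exp\Big(-t\int(1-\cos\langle\lambda,h\rangle)\,\nu(dh)\Big).
$$

The parameter $t$ measures the intensity of the jumps. Let $p_t$ be the law of $Z+L_t$ and put $\delta(\nu)=d_{TV}(p_1,\gamma)$, so that $\delta(t\nu)=d_{TV}(p_t,\gamma)$. The *score* and its norm are

$$
A_\nu(x)=\int\Big(e^{-|h|^2/2}\cosh\langle h,x\rangle-1\Big)\nu(dh),\qquad D(\nu)=\mathbb E|A_\nu(Z)|.
$$

**Theorem 2.1 (The score decides detectability).** *The following hold for every $d$ and every symmetric Lévy measure $\nu$ on $\mathbb R^d$.*

*(i) There is an absolute constant $c_0>0$ such that*
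$$
c_0\,(1\wedge D(\nu))\le\delta(\nu)\le\tfrac12D(\nu).
$$

*(ii) If $\delta(\nu)\le1-\eta$ with $\eta>0$, then $D(\nu)\le C_\eta$, where $C_\eta$ depends only on $\eta$.*

*(iii) If $D(\nu)\le D_0$, then $\gamma(B)\le\omega(p_1(B))$ for all Borel sets $B$. Here $\omega$ is continuous, satisfies $\omega(0)=0$ and depends only on $D_0$.*

*In particular, along any sequence of dimensions, $\delta(\nu_n)\to0$ if and only if $D(\nu_n)\to0$, and $\delta(\nu_n)\to1$ if and only if $D(\nu_n)\to\infty$.*

The upper bound in (i) is elementary. The lower bound says that $d_{TV}(p_t,\gamma)$ keeps growing linearly in $t$ until it reaches an absolute constant.

For the second result, define the *energy* of a Lévy measure $\sigma$ by

$$
\mathcal E(\sigma)=\iint\big(\cosh\langle h,k\rangle-1\big)\,\sigma(dh)\,\sigma(dk),
$$

and set

$$
\Psi(\nu)=\inf_w\Big\{\int(1-w)\,d\nu+\mathcal E(w\nu)^{1/2}\Big\},
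$$

where the infimum is over all weights. The first term is the expected number of discarded jumps. The second bounds the $L^2$ norm of the score of the remaining jumps.

**Theorem 2.2 (Mixed stable vectors).** *Let $\nu$ be a finite sum of symmetric stable Lévy measures on $\mathbb R^d$ with indices in $(0,2)$. Then*
$$
c\,\Psi(\nu)\le D(\nu)\le2\Psi(\nu),\qquad 1-\delta(\nu)\le C\,\Psi(\nu)^{-1/6}.
$$
*The constants do not depend on the dimension, the indices or the number of components.*

**Remark 1.** Both theorems apply to triangular arrays. For the multiscale moving averages of Mies and Podolskij (2023, Section 2) with a nonsingular Gaussian part, the model can be consistently tested against its Gaussian part exactly when $\Psi(\nu_n)\to\infty$. Here $\nu_n$ is the Lévy measure of the whitened sample. No decay condition on the kernels is needed.

## 3 Identifiability of the non-Gaussian component

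Let $G$ and $Y$ in (1.1) be indexed by a countable set $\{t_1,t_2,\dots\}$. Throughout this section, the covariance matrix $\Sigma_n$ of $(G_{t_1},\dots,G_{t_n})$ is assumed nonsingular for every $n$. For paths $y,z$, put

$$
\langle y,z\rangle_n=(y(t_1),\dots,y(t_n))\,\Sigma_n^{-1}\,(z(t_1),\dots,z(t_n))^{T}.
$$

The Lévy measure $\nu$ of $Y$ is symmetric and $\sigma$-finite, with $\nu(\{0\})=0$ (Rosiński, 2018).

Stochastically continuous processes on an interval are covered by taking a countable dense set of times at which the assumption on $\Sigma_n$ holds. Every other coordinate is then an almost sure limit along one sequence of these times, under both laws.

### 3.1 Equivalence and singularity

The score of the first $n$ observations is

$$
A_n=\int\Big(e^{-\langle h,h\rangle_n/2}\cosh\langle h,G\rangle_n-1\Big)\nu(dh).
$$

It is a martingale in $n$, so $\mathbb E|A_n|$ is nondecreasing.

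**Theorem 3.1 (Trichotomy).** *Let $Y$ be symmetric and infinitely divisible, without Gaussian part and independent of $G$.*

*(i) If $(A_n)$ converges in $L^1$, then $P_{G+Y}\sim P_G$.*

*(ii) If $(A_n)$ is bounded in $L^1$ but does not converge in $L^1$, then $P_G\ll P_{G+Y}$ and $P_{G+Y}\not\ll P_G$.*

*(iii) If $\mathbb E|A_n|\to\infty$, then $P_{G+Y}\perp P_G$.*

The hypotheses are exhaustive and the conclusions are mutually exclusive, so each implication is an equivalence.

Every symmetric $\beta$-stable process on a countable set, $0<\beta<2$, has a LePage representation

$$
Y\overset d=\sum_{k\ge1}\varepsilon_k\Gamma_k^{-1/\beta}V_k.\tag{3.1}
$$

Here the $\varepsilon_k$ are independent random signs, the $\Gamma_k$ are the arrival times of a unit Poisson process, and the $V_k$ are independent copies of a process $V$ with $\mathbb E|V(t)|^\beta<\infty$. The three sequences are independent (Samorodnitsky and Taqqu, 1994). We call $V$ a *profile* of $Y$. Equivalently,

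$$
\nu(B)=\int_0^\infty\mathbb P\big(\varepsilon_1u^{-1/\beta}V\in B\setminus\{0\}\big)\,du.\tag{3.2}
$$

Profiles are not unique. If $g>0$ is an integrable random variable, a substitution in (3.2) shows that

$$
\widetilde V=(\mathbb Eg/g)^{1/\beta}\,V\quad\text{under the law}\quad g\,d\mathbb P/\mathbb Eg\tag{3.3}
$$

is another profile.

**Theorem 3.2 (Mixed stable processes).** *Let $Y=Y^1+\dots+Y^q$, where $G,Y^1,\dots,Y^q$ are independent and $Y^j$ is symmetric $\beta_j$-stable, $0<\beta_j<2$. For a profile $V$, consider the condition*
$$
\sup_n\mathbb E\cosh\big(c\langle V,V'\rangle_n\big)<\infty.\tag{3.4}
$$

*(i) $P_{G+Y}\sim P_G$ if and only if each $Y^j$ has a profile satisfying (3.4) for every $c>0$.*

*(ii) $P_G\ll P_{G+Y}$ if and only if each $Y^j$ has a profile satisfying (3.4) for some $c>0$. Otherwise $P_{G+Y}\perp P_G$.*

Thus the answer does not depend on the scale parameters of the components. A mixture is singular to $G$ only if one of its components is already singular to $G$ when added alone.

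**Remark 2.** The middle case of the trichotomy occurs for stable processes. Let $G$ consist of independent standard normal variables on the vertices of the binary tree, and let $V$ be the indicator of a uniformly chosen ray. Two rays share a geometric number of vertices, so (3.4) holds for $c<\log2$.

Now let $N(y)$ be the upper limit of $k^{-1}\max_\pi|\sum_{v\in\pi}y(v)|$, where $\pi$ runs over paths of length $k$ from the root. A union bound gives $N(G)\le\sqrt{2\log2}<3/2$ almost surely. Since $N(V)=1$, symmetry in (3.1) gives $\mathbb P(N(Y)>3)\ge\frac12\mathbb P(\Gamma_1^{-1/\beta}>3)>0$. Hence $P_{G+Y}\not\ll P_G$.

### 3.2 Self-similar processes in fractional noise

Fix $\beta\in(0,2)$ and $\rho\in(0,1)$. Let $S$ be a $\rho$-stable subordinator with inverse $M$, let $W$ be a Brownian motion, and let $U$ have density $(1-\rho)x^{-\rho}$ on $(0,1)$. Take them independent. Let $Y^\rho$ be the symmetric $\beta$-stable process with profile

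$$
V(t)=W\big(M((t-U)^+)\big),\qquad t\in[0,1].\tag{3.5}
$$

Up to a constant, this is the restriction to $[0,1]$ of a limit process of Jung, Owada and Samorodnitsky (2017), who build on Owada and Samorodnitsky (2015). That process has stationary increments and is self-similar with index $H=\rho/2+(1-\rho)/\beta$.

**Theorem 3.3.** *Let $G$ be a fractional Brownian motion with index $H_0\in(0,1)$. Let $Y$ be an independent symmetric $\beta$-stable process, $0<\beta<2$, which has stationary increments and is $H$-self-similar, $H>0$. Consider the laws on $[0,1]$.*

*(i) If $H>H_0+1/\beta$, then $P_{G+Y}\sim P_G$.*

*(ii) If $H\le H_0+1/4$ and $Y_2-2Y_1$ is not almost surely zero, then $P_{G+Y}\perp P_G$.*

*(iii) For $Y=Y^\rho$, the laws are equivalent if $H_0<\min(\rho/2,1/4)$ and singular otherwise.*

In (iii) the critical value of $H-H_0$ is

$$
\frac{1-\rho}{\beta}+\Big(\frac\rho2-\frac14\Big)^+.
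$$

As $\rho$ runs through $(0,1)$, this decreases continuously from $1/\beta$ to $1/4$. So neither constant in (i) and (ii) can be improved.

### 3.3 Discussion

Theorem 3.3 places three known boundaries in one picture. The Gaussian gap $1/4$ is the lower end of the possible range. The gap $1/\beta$, reached by the threshold estimator of Mies and Podolskij, is the upper end, beyond which $Y$ is simply a Cameron–Martin shift. The gap $1/(2\beta)$ of their moment estimator is exact for $Y^{1/2}$. In particular, detectability is not a function of $(H_0,H,\beta)$ alone.

Symmetry and independence are used throughout. We compare $G+Y$ with its own Gaussian part. If these laws are equivalent, they remain so after any further independent process is added to both. We give no general criterion for the singularity of two different non-Gaussian mixtures, and we do not study rates of estimation. The constants and the exponent $1/6$ have not been optimized.

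## Appendix A. Inequalities for convex sets and Gaussian measures

We use five standard facts in $\mathbb R^d$.

**(A1) Reflection.** If $K$ is convex, $x\notin K$ and $\xi$ is symmetric, then $\mathbb P(x+\xi\notin K)\ge1/2$. Indeed, $x+\xi$ and $x-\xi$ cannot both lie in $K$.

**(A2) Kanter (1976).** If $K$ is closed, convex and symmetric, and $\xi_1,\dots,\xi_n$ are independent and symmetric, then
$$
\sup_x\mathbb P\Big(x+\sum_i\xi_i\in K\Big)\le C\Big(1+\sum_i\mathbb P(\xi_i\notin K)\Big)^{-1/2}.
$$

**(A3) Prékopa (1973).** If $K$ is convex and symmetric, then $y\mapsto\gamma(K-y)$ is even and log-concave. Hence it is maximal at $0$ and has convex superlevel sets.

**(A4) Ehrhard (1983).** Let $\Phi$ be the standard normal distribution function. For nonempty convex $K_0,K_1$ and $s\in(0,1)$,
$$
\Phi^{-1}\big(\gamma(sK_1+(1-s)K_0)\big)\ge s\,\Phi^{-1}(\gamma(K_1))+(1-s)\,\Phi^{-1}(\gamma(K_0)).
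$$

**(A5) Borell (1982).** Let $f\ge0$ with $\log f\in L^1(\gamma)$, and put $Pf(x)=\mathbb Ef((x+Z)/\sqrt2)$. Then
$$
\mathbb E[1/Pf(Z)]\le\exp(-\mathbb E\log f(Z)).
$$
This is reverse hypercontractivity with exponents $0$ and $-1$.

**Lemma A.1.** *Let $N$ be a standard normal variable.*

*(i) If $f:\mathbb R^d\to\mathbb R$ is convex, $\mathbb Ef(Z)=0$ and $\mathbb E|f(Z)|=1$, then $f(Z)^-$ is stochastically dominated by $2+7|N|$.*

*(ii) Let $\pi$ be a probability measure with $d_{TV}(\gamma*\pi,\gamma)\le1-\eta$, and let $q=d(\gamma*\pi)/d\gamma$. Then $\gamma(q<a)\le\epsilon_\eta(a)$, where $\epsilon_\eta$ depends only on $\eta$ and $\epsilon_\eta(a)\to0$ as $a\downarrow0$.*

*Proof.* For a finite convex $f$, let $\varphi(z)=\inf\{u:\gamma(f\le u)\ge\Phi(z)\}$. Then $\varphi$ is nondecreasing and $f(Z)\overset d=\varphi(N)$. Applying (A4) to sublevel sets of $f$ shows that $\varphi$ is convex.

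(i) Since $\varphi(0)$ is a median, $|\varphi(0)|\le2$. Let $s\ge0$ be a subgradient of $\varphi$ at $0$. Then $s\,\mathbb EN^+\le\mathbb E(\varphi(N)-\varphi(0))^+\le5/2$, so $s\le7$. The claim follows from $\varphi(N)\ge\varphi(0)+sN$.

(ii) The density is $q(x)=\int e^{\langle y,x\rangle-|y|^2/2}\pi(dy)$, so $f=\log q$ is finite and convex. From $\int(q\wedge1)\,d\gamma\ge\eta$ we get $\gamma(q>\eta/2)\ge\eta/2$. Thus $\varphi(z_1)\ge\log(\eta/2)$, where $\mathbb P(N>z_1)=\eta/4$. Markov's inequality gives $e^{\varphi(z_1+1)}\mathbb P(N>z_1+1)\le1$. Hence $\varphi(z_1+1)-\varphi(z_1)\le C_\eta$. By convexity,
$$
\varphi(z)\ge\log(\eta/2)-C_\eta(z_1-z)^+\quad\text{for all }z.\qquad\square
$$

For an entire function $F(z)=\sum_\alpha f_\alpha z^\alpha$ on $\mathbb C^d$, put $\|F\|^2=\sum_\alpha\alpha!\,|f_\alpha|^2$. The next lemma turns $F$ into a test statistic.

**Lemma A.2.** *If $0<\|F\|<\infty$, there is a measurable $T\ge0$ on $\mathbb R^d$ such that*
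$$
\mathbb ET(Z)=\|F\|^2,\qquad\mathbb E[1/T(y+Z)]\le|F(y/2)|^{-2}\quad\text{for all }y\in\mathbb R^d.
$$

*Proof.* Let $\zeta=(Z+iZ')/\sqrt2$. The monomials in $\zeta$ are orthogonal with $\mathbb E|\zeta^\alpha|^2=\alpha!$, so $\|F\|^2=\mathbb E|F(\zeta)|^2$. Put
$$
Q(x)=\mathbb E\big|F\big((x+iZ')/\sqrt2\big)\big|^2,\qquad T=PQ.
$$
Then $\mathbb ET(Z)=\mathbb EQ(Z)=\|F\|^2$.

Fix $y$ with $F(y/2)\ne0$, and let $f=Q(y/\sqrt2+\cdot)$. Then $T(y+\cdot)=Pf$, and
$$
\mathbb E\log f(Z)\ge\mathbb E\log|F(y/2+\zeta)|^2\ge\log|F(y/2)|^2.
$$
The first step is Jensen's inequality. The second uses $\zeta\overset d=e^{i\theta}\zeta$ and the subharmonicity of $u\mapsto\log|F(y/2+u\zeta)|$. The positive parts of both logarithms are integrable, because they lie in $L^2$ before the shift and the density of a Gaussian shift lies in $L^2$. Now apply (A5). $\square$

## Appendix B. Proofs of the main results

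Section B.1 records basic identities. Section B.2 proves Theorem 2.1(i), Section B.3 proves Theorem 2.2, and Section B.4 completes Theorem 2.1. Sections B.5 and B.6 treat processes.

### B.1 Preliminaries about the score and the energy

Let $e_h(x)=e^{-|h|^2/2}\cosh\langle h,x\rangle$. Then $\mathbb Ee_h(Z)=1$ and

$$
\mathbb E\big[(e_h(Z)-1)(e_k(Z)-1)\big]=\cosh\langle h,k\rangle-1.
$$

In particular, $\mathbb E|e_h(Z)-1|\le2(1\wedge|h|^2)$. For any Lévy measure $\sigma$, symmetric or not, the function $A_\sigma=\int(e_h-1)\,\sigma(dh)$ is therefore integrable and centred. It is also finite and convex. By Fubini's theorem and Fatou's lemma,

$$
\|A_\sigma\|_{L^1(\gamma)}\le2\sigma(\mathbb R^d),\qquad\|A_\sigma\|^2_{L^2(\gamma)}\le\mathcal E(\sigma).\tag{B.1}
$$

If $\sigma$ has all moments of order at least two, then

$$
\mathcal E(\sigma)=\sum_{r\ge1}\frac1{(2r)!}\Big|\int h^{\otimes2r}\,\sigma(dh)\Big|^2.\tag{B.2}
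$$

Consequently $\mathcal E$ is convex, its bilinear form satisfies the Cauchy–Schwarz inequality, and it does not increase under a linear contraction of $\mathbb R^d$. These properties extend to all Lévy measures by restriction to balls and monotone convergence.

If $\mathcal E(\sigma)<\infty$, define

$$
F_\sigma(y)=\int(\cosh\langle y,h\rangle-1)\,\sigma(dh).
$$

By Cauchy–Schwarz, $F_\sigma(y)^2\le\mathcal E(\sigma)(\cosh|y|^2-1)$. Thus $F_\sigma$ extends to an entire function, and (B.2) gives $\|F_\sigma\|^2=\mathcal E(\sigma)$.

We also use two facts about weights. For symmetric $\nu$, replacing $w$ by its even part changes neither $\int(1-w)\,d\nu$ nor $\mathcal E(w\nu)$. Every sequence of weights has convex combinations of its tails that converge $\nu$-almost everywhere, by Mazur's lemma in $L^2$ of an equivalent finite measure.

**Lemma B.1.** *Let $\nu,\tilde\nu$ be symmetric Lévy measures, with independent processes $L,\tilde L$.*

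*(i) For bounded measurable $f$,*
$$
\mathbb Ef(Z+L_1)-\mathbb Ef(Z+\tilde L_1)=\int_0^1\mathbb E\big[(A_\nu-A_{\tilde\nu})(Z)\,f(Z+L_t+\tilde L_{1-t})\big]\,dt.\tag{B.3}
$$
*In particular, the total variation distance of the two laws is at most $\frac12\|A_\nu-A_{\tilde\nu}\|_{L^1(\gamma)}$.*

*(ii) $\delta(t\nu)\le2\delta(\nu)$ for $0\le t\le1$.*

*Proof.* (i) The function $\phi(y)=\mathbb Ef(y+Z)$ has bounded derivatives of all orders. The generator of $L$ maps it to
$$
\int\Big(\frac{\phi(y+h)+\phi(y-h)}2-\phi(y)\Big)\nu(dh)=\mathbb E[A_\nu(Z)f(y+Z)].
$$
Differentiating $\mathbb E\phi(L_t+\tilde L_{1-t})$ gives (B.3). For $0\le f\le1$, the integrand is at most $\mathbb E(A_\nu-A_{\tilde\nu})^+(Z)$, which is half the $L^1$ norm.

(ii) The set $K=\{dp_t/d\gamma\le1\}$ is convex and symmetric. By (A3), the function $\psi(y)=\gamma(K)-\gamma(K-y)$ is nonnegative and has convex sublevel sets. By (A1), $\mathbb P(\psi(L_t)>u)\le2\mathbb P(\psi(L_1)>u)$ for all $u\ge0$. Hence
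$$
\delta(t\nu)=\mathbb E\psi(L_t)\le2\mathbb E\psi(L_1)\le2\delta(\nu).\qquad\square
$$

### B.2 Linear growth of the total variation distance

*Proof of Theorem 2.1(i).* The upper bound is Lemma B.1(i) with $\tilde\nu=0$. For the lower bound, assume $D=D(\nu)>0$ and put $\xi=A_\nu(Z)/D$. By Lemma A.1(i), there is an absolute $M\ge1$ with
$$
\|(\xi^--M)^+\|_{L^2}\le1/24.
$$
Set $R=16M$, $g(u)=u^+\wedge R$ and $Q=\mathbb E[\xi g(\xi)]$. Since $\mathbb E\xi^+=1/2$ and $ug(u)\ge u^+-1/4$,

$$
Q\ge\tfrac14,\qquad\mathbb Eg(\xi)^2\le Q,\qquad\mathbb P(\xi>R)\le Q/R^2.\tag{B.4}
$$

It suffices to prove that $\delta(\nu)\le1/(8R^2)$ implies $\delta(\nu)\ge D/(16R)$.

Assume the first inequality and fix $t\le1$. Define
$$
\xi_1=\frac{A_\nu(Z+L_t)}D,\qquad\xi_2=\frac{A_\nu(Z-L_t)}D,\qquad\Gamma=\frac{g(\xi_1)+g(\xi_2)}2.
$$
By Lemma B.1(ii), the laws of $\xi_1$ and $\xi_2$ are within $1/(4R^2)\le Q/R^2$ of the law of $\xi$ in total variation. With $B=\{\xi_1\vee\xi_2>R\}$, (B.4) gives

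$$
\mathbb P(B)\le\frac{4Q}{R^2},\qquad\mathbb E\Gamma^2\le2Q,\qquad\mathbb E[\Gamma-g(\xi)]\le\frac QR.\tag{B.5}
$$

Convexity of $A_\nu$ gives $\xi_1+\xi_2\ge2\xi$, so $\Gamma\ge g(\xi)$ on $B^c$. On $B$ we have $\Gamma\ge R/2\ge g(\xi)/2$. The first consequence is
$$
\mathbb E[\xi^+\Gamma]\ge Q/2.
$$
The second, using (B.4) and (B.5), is
$$
\mathbb E[\Gamma;\,\xi<0]=\mathbb E[\Gamma-g(\xi)]+\mathbb E[g(\xi)-\Gamma;\,\xi\ge0]\le\frac QR+\frac12\mathbb E[g(\xi);B]\le\frac{2Q}R.
$$
Since $\sqrt{2Q}\le3Q$, it follows that
$$
\mathbb E[\xi^-\Gamma]\le M\,\mathbb E[\Gamma;\,\xi<0]+\frac1{24}\|\Gamma\|_{L^2}\le\frac Q8+\frac Q8.
$$
By the symmetry of $L_t$, we conclude that $\mathbb E[\xi g(\xi_1)]=\mathbb E[\xi\Gamma]\ge Q/4\ge1/16$ for every $t\le1$. Formula (B.3) with $f=g(A_\nu/D)$ and $\tilde\nu=0$ now yields $R\,\delta(\nu)\ge D/16$. $\square$

### B.3 Decomposition of the Lévy measure

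**Lemma B.2.** *Let $\nu$ be a symmetric Lévy measure. For each $a>0$ there is a weight $w$ such that $\mathcal E(w\nu)<\infty$ and $F=aF_{w\nu}$ satisfies*
$$
m_a:=\int(1-w)\,d\nu+a\,\mathcal E(w\nu)=\int(1\wedge F)\,d\nu<\infty.
$$
*Moreover, $\|F\|^2\le am_a$, and $m_a\le2m_1$ for $a\le1$.*

*Proof.* Consider $J_a(w)=\int(1-w)\,d\nu+\frac a2\mathcal E(w\nu)$. It is finite at the indicator of the unit ball. By convexity and Fatou's lemma, an almost everywhere limit of convex combinations of a minimizing sequence is a minimizer $w$.

If $\phi$ is bounded and supported in a compact subset of $\mathbb R^d\setminus\{0\}$, the derivative of $J_a$ at $w$ in direction $\phi$ is $\int\phi\,(F-1)\,d\nu$. Hence, almost everywhere, $w=1$ on $\{F<1\}$ and $w=0$ on $\{F>1\}$. Thus $1\wedge F=1-w+wF$, and integration gives the identity.

Finally, $\|F\|^2=a^2\mathcal E(w\nu)\le am_a$. For $a\le1$ we have $m_a\le2\min J_a\le2\min J_1\le2m_1$. $\square$

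**Lemma B.3.** *Let $F=F_\sigma$ with $\mathcal E(\sigma)<\infty$, and let $m=\int(1\wedge F)\,d\nu>0$. There is an absolute $C_0$ such that*
$$
\mathbb P(F(L_1)\le\lambda)\le C_0(\lambda/m)^{1/2}\quad\text{for all }\lambda\ge1.
$$

*Proof.* Since $1\wedge(F/\lambda)\ge(1\wedge F)/\lambda$, we may take $\lambda=1$. The set $K=\{F\le1\}$ is closed, convex and symmetric. Suppose first that $\nu$ is finite.

The addition formula for $\cosh$ gives
$$
\frac{F(y+h)+F(y-h)}2-F(y)=\int\cosh\langle y,k\rangle\,(\cosh\langle h,k\rangle-1)\,\sigma(dk)\ge F(h).
$$
Let $f=F\wedge4$ and $y\in K$. Then
$$
\frac{f(y+h)+f(y-h)}2-f(y)\ge1\wedge F(h).
$$
Indeed, either the truncation is inactive at both points, or the average is at least $2$ while $f(y)\le1$.

Let $\tau$ be the exit time of $L$ from $K$. Dynkin's formula gives $m\,\mathbb E\tau\le4$, so $\mathbb P(\tau\le8/m)\ge1/2$. The strong Markov property and (A1) give $\mathbb P(L_t\notin K)\ge1/4$ for every $t\ge8/m$. If $m\ge8$, split $[0,1]$ into $\lfloor m/8\rfloor$ equal intervals and apply (A2) to obtain
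$$
\sup_x\mathbb P(x+L_1\in K)\le C_0m^{-1/2}.
$$
For $m<8$ this is trivial once $C_0\ge\sqrt8$.

For general $\nu$, apply this bound to the jumps of size greater than $\epsilon$, condition on the independent remainder, and let $\epsilon\downarrow0$. $\square$

Write $\nu^\circ$ for the image of $\nu$ under $h\mapsto h/2$. It is the Lévy measure of $L_1/2$.

**Proposition B.4.** *Let $\nu$ be a symmetric Lévy measure, and let $m_a$ be given by Lemma B.2 applied to $\nu^\circ$. If $m_a>0$, then for all $M>0$ and $\lambda\ge1$ there is a Borel set $B$ with*
$$
\gamma(B)\le\frac1M,\qquad p_1(B^c)\le C_0\Big(\frac\lambda{m_a}\Big)^{1/2}+\frac{M\,a\,m_a}{\lambda^2}.\tag{B.6}
$$
*Both $m_1$ and $\Psi(\nu^\circ)$ are at most $C(1-\delta(\nu))^{-6}$.*

*Proof.* Take $F$ from Lemma B.2 and $T$ from Lemma A.2, and put $B=\{T>M\|F\|^2\}$. Markov's inequality gives $\gamma(B)\le1/M$. Applied to $1/T$, it also gives
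$$
\mathbb P(y+Z\notin B)\le M\|F\|^2/\lambda^2\quad\text{whenever }F(y/2)>\lambda.
$$
Together with Lemma B.3 for $L/2$, this proves (B.6).

If $m_1\ge1$, take $a=1$, $\lambda=m_1^{2/3}$ and $M=m_1^{1/6}$. Then
$$
1-\delta(\nu)\le\gamma(B)+p_1(B^c)\le(C_0+2)\,m_1^{-1/6}.
$$
This bounds $m_1$, and $\Psi(\nu^\circ)\le m_1+\sqrt{m_1}$. $\square$

*Proof of Theorem 2.2.* The bound $D\le2\Psi$ follows from (B.1). If $\nu=\sum_j\nu_j$ with $\nu_j$ stable of index $\beta_j$, then

$$
\nu^\circ=\sum_j2^{-\beta_j}\nu_j\ge\nu/4.\tag{B.7}
$$

The functional $\Psi$ is monotone and satisfies $\Psi(t\nu)=t\Psi(\nu)$. Proposition B.4 therefore gives $\Psi(\nu)\le C(1-\delta(\nu))^{-6}$. Apply this to $t\nu$ for any $t$ with $tD(\nu)\le1$. Then $\delta(t\nu)\le1/2$, so $t\Psi(\nu)\le C$. Hence $\Psi(\nu)\le CD(\nu)$. $\square$

### B.4 Consistent testing

*Proof of Theorem 2.1(ii).* We find $s>0$, depending only on $\eta$, with $\delta(s\nu)<c_0$. Part (i) then gives $D(\nu)<1/s$.

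Let $\tau\in(0,1)$ be small and put $s=\tau^2$. Let $\xi$ be the value of an independent copy of $L$ at an independent uniform time in $[0,\tau]$, and let $X=Z+\xi$. The law of $X$ is $\bar p=\tau^{-1}\int_0^\tau p_t\,dt$. Write $q=d\bar p/d\gamma$. The law of $X+L_s$ is the same average over $[s,\tau+s]$, so

$$
d_{TV}(P_{X+L_s},P_X)\le s/\tau=\tau.\tag{B.8}
$$

We transfer this approximate invariance from $\bar p$ to $\gamma$.

*Step 1: the density $q$ is rarely small.* The set $K=\{q\le2/\eta\}$ is convex and symmetric, and $\gamma(K)\ge1-\eta/2$. Therefore $p_1(K)\ge\eta/2$. By (A3), the set
$$
K_1=\{y:\gamma(K-y)\ge\eta/4\}
$$
is closed, convex and symmetric, and $\mathbb P(L_1\in K_1)\ge\eta/4$. By (A2), $\lfloor1/t\rfloor\,\mathbb P(L_t\notin K_1)\le C/\eta^2$.

So there is $\tau_\eta>0$ with $\mathbb P(L_t\in K_1)\ge1/2$ for all $t\le\tau_\eta$. For $\tau\le\tau_\eta$ we obtain $\bar p(K)\ge\eta/8$, and hence
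$$
1-d_{TV}(\bar p,\gamma)=\int(q\wedge1)\,d\gamma\ge\frac\eta2\,\bar p(K)\ge\frac{\eta^2}{16}.
$$
By Lemma A.1(ii), there is $a>0$, depending only on $\eta$, such that $\gamma(q<a)\le c_0/2$.

*Step 2: $\xi$ and $L_s$ are nearly orthogonal.* Proposition B.4 and the inequality $\cosh u-1\ge u^2/2$ give a symmetric decomposition $\nu=\nu_0+\nu_1$ with
$$
\nu_1(\mathbb R^d)\le C_\eta,\qquad\iint\langle h,k\rangle^2\,\nu_0(dh)\,\nu_0(dk)\le C_\eta.
$$
The probability that $\xi$ or $L_s$ contains a jump from $\nu_1$ is at most $C_\eta(\tau+s)$. The inner product of their $\nu_0$-parts has second moment at most $C_\eta\tau s$. Thus

$$
\mathbb E\big[1\wedge|\langle\xi,L_s\rangle|\big]\le C_\eta\tau.\tag{B.9}
$$

*Step 3: the transfer.* By Bayes' formula,
$$
r:=\frac{q(X+L_s)}{q(X)}=\mathbb E\big[e^{\langle\xi,L_s\rangle}\,\big|\,X,L_s\big].
$$
Since $(1-e^u)^+\le1\wedge|u|$, (B.9) gives $\mathbb E(1-r)^+\le C_\eta\tau$.

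Let $f=1/(q\vee a)$. Then $f(X)\ge(r\wedge1)f(X+L_s)$, and therefore
$$
f(X+L_s)\le f(X)+(1-r)^+/a.
$$
For any Borel set $B$, this inequality and (B.8) yield
$$
\begin{aligned}
\gamma(B)-\gamma(q<a)&\le\mathbb E[(f\mathbf 1_B)(X)]\\
&\le\mathbb E[(f\mathbf 1_B)(X+L_s)]+\tau/a\\
&\le\mathbb E[f(X)\mathbf 1_B(X+L_s)]+C_\eta\tau/a\\
&\le p_s(B)+C_\eta\tau/a.
\end{aligned}
$$
The last step uses $fq\le1$. Hence $\delta(s\nu)\le c_0/2+C_\eta\tau/a$, which is less than $c_0$ for a choice of $\tau$ depending only on $\eta$. $\square$

*Proof of Theorem 2.1(iii).* Fix an integer $k\ge1\vee D_0$. By (i), $\delta(\nu/k)\le1/2$. For measurable $0\le\phi\le1$, Lemma A.1(ii) gives
$$
\int\phi\,d\gamma\le\omega_1\Big(\int\phi\,dp_{1/k}\Big),\qquad\omega_1(u)=\inf_{a>0}\Big(\epsilon_{1/2}(a)+\frac ua\Big).
$$
The function $\omega_1$ is nondecreasing and continuous, with $\omega_1(0)=0$. Taking $\phi(x)=\mathbb P(x+L_{j/k}\in B)$ gives $p_{j/k}(B)\le\omega_1(p_{(j+1)/k}(B))$. Let $\omega$ be the $k$-fold iterate of $\omega_1$.

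The final assertions of the theorem follow from (i)–(iii). $\square$

### B.5 Equivalence and singularity

Gram–Schmidt orthogonalization is a bimeasurable linear bijection of path space. We may therefore assume that $G$ has law $\gamma$ on $\mathbb R^{\mathbb N}$ and that $\langle y,z\rangle_n=\sum_{i\le n}y_iz_i$. Let $p=P_{G+Y}$. Let $\nu_n$ be the projection of $\nu$ to the first $n$ coordinates, with the origin removed. Then $A_n=A_{\nu_n}(G_1,\dots,G_n)$ and $\delta(\nu_n)\uparrow d_{TV}(p,\gamma)$. The martingale property of $A_n$ follows from that of Gaussian exponentials and Fubini's theorem.

*Proof of Theorem 3.1.* If $\mathbb E|A_n|\to\infty$, Theorem 2.1 gives $d_{TV}(p,\gamma)=1$, which is (iii).

Suppose that $D_0=\sup_n\mathbb E|A_n|<\infty$. Theorem 2.1(iii) gives $\gamma(B)\le\omega(p(B))$ for cylinder sets, and hence for all measurable sets by approximation. Thus $\gamma\ll p$. It remains to show that $p\ll\gamma$ if and only if $(A_n)$ converges in $L^1$.

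Let $q_n$ be the likelihood ratio of the first $n$ coordinates. For $k>n$, apply Lemma B.1(i) in $\mathbb R^k$ to $\nu_k$ and to $\nu_n$ padded with zeros. This gives
$$
\|q_k-q_n\|_{L^1(\gamma)}\le\mathbb E|A_k-A_n|.
$$
So convergence of $(A_n)$ in $L^1$ implies that of $(q_n)$, and therefore $p\ll\gamma$.

Conversely, suppose $p\ll\gamma$. For $R>0$, let $B=\{A_{\nu_n}>R\}\subset\mathbb R^n$, and let $Z$ and $L$ be as in Section 2 for $\nu_n$. The complement of $B$ is convex. By (A1), for $t\le1$,
$$
\mathbb P(Z+L_t\in B\mid Z)\ge\tfrac12\mathbf 1_B(Z),\qquad\mathbb P(Z+L_t\in B)\le2p(B).
$$
Lemma A.1(i) gives $\|A_n^-\|_{L^2}\le CD_0$. Formula (B.3) with $f=\mathbf 1_B$ and $\tilde\nu=0$ now yields
$$
p(B)\ge\tfrac12\,\mathbb E[A_n;\,A_n>R]-CD_0\,p(B)^{1/2}.
$$
Since $\gamma(B)\le D_0/R$ and $p\ll\gamma$, we have $p(B)\to0$ as $R\to\infty$, uniformly in $n$. The martingale $(A_n)$ is therefore uniformly integrable, and converges in $L^1$. $\square$

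For a measure $\sigma\le\nu$, let $\mathcal E_n(\sigma)$ be its energy with respect to $\langle\cdot,\cdot\rangle_n$. By the contraction property in Section B.1, it increases to a limit $\mathcal E_\infty(\sigma)$.

**Lemma B.5.** *Let $Y$ be as in Theorem 3.2. If $p$ is not singular to $\gamma$, there is an even weight $w$ with*
$$
\int(1-w)\,d\nu<\infty,\qquad\mathcal E_\infty(w\nu)<\infty.
$$
*If $p\ll\gamma$, the first integral can be made arbitrarily small.*

*Proof.* It suffices to find weights $w_n$ with $\int(1-w_n)\,d\nu\le b$ and $\mathcal E_n(w_n\nu)\le b_1$ for all $n$. Indeed, an almost everywhere limit $w$ of convex combinations of their tails satisfies $\int(1-w)\,d\nu\le b$ and $\mathcal E_\infty(w\nu)\le b_1$. This follows from convexity, Fatou's lemma and the monotonicity of $\mathcal E_n$ in $n$. We regard a weight on $\mathbb R^n$, set equal to $1$ at the origin, as a weight on $\mathbb R^{\mathbb N}$.

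If $p$ is not singular to $\gamma$, then $\sup_n\delta(\nu_n)<1$. Proposition B.4 and (B.7) provide the weights $w_n$.

Now let $p\ll\gamma$ and fix $k\in\mathbb N$. Let $p^{(k)}$ be the law of $G$ plus $k$ independent copies of $Y$. Convolution preserves absolute continuity, so $p^{(k)}\ll\gamma$ by induction. Apply Proposition B.4 to $k\nu_n$, and call the resulting numbers $m_{n,a}$. For $a\le1$ we have $m_{n,a}\le2m_{n,1}\le C_{k,p}$, uniformly in $n$.

Choose $M$ so that $\gamma(B)\le1/M$ implies $p^{(k)}(B)\le1/4$. Then choose $a\le1$ with $MaC_{k,p}\le1/4$. If $m_{n,a}>0$, inequality (B.6) with $\lambda=1$ gives
$$
\tfrac34\le C_0\,m_{n,a}^{-1/2}+\tfrac14.
$$
Thus $m_{n,a}\le4C_0^2$ for every $n$. By (B.7), the corresponding weights satisfy the required bounds with $b=16C_0^2/k$ and $b_1=64C_0^2/(ak^2)$. Since $k$ is arbitrary, the lemma follows. $\square$

*Proof of Theorem 3.2.* *Sufficiency.* Consider one component, of index $\beta$, with a profile satisfying (3.4) for a given $c$. Split its Lévy measure (3.2) into $\sigma_0+\sigma_1$, according to whether $u\ge u_0:=c^{-\beta/2}$ or $u<u_0$. The mass of $\sigma_1$ is at most $c^{-\beta/2}$. Since $\cosh(\theta x)-1\le\theta^2(\cosh x-1)$ for $0\le\theta\le1$,
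$$
\mathcal E_n(\sigma_0)\le c^{-2}\Big(\int_{u_0}^\infty u^{-2/\beta}\,du\Big)^2\,\mathbb E\cosh\big(c\langle V,V'\rangle_n\big).
$$
This is bounded in $n$ because $\beta<2$.

By (B.1), the score of the component is the sum of a sequence bounded in $L^2$ and a sequence of $L^1$ norm at most $2c^{-\beta/2}$. So it is bounded in $L^1$, and it is uniformly integrable if $c$ can be taken arbitrarily large. Scores add over the components, and Theorem 3.1 applies.

*Necessity.* If the laws are not singular, Lemma B.5 gives a weight $w_0$. If they are equivalent, it gives weights $w_k$, $k\ge0$, with $\int(1-w_k)\,d\nu\le4^{-k}$ and $\mathcal E_\infty(w_k\nu)<\infty$. Let $k$ range over $\{0\}$ in the first case and over all $k\ge0$ in the second. Set $w_k(0)=1$.

Take any profile $V$ of a component of index $\beta$, and define
$$
\ell_k=\int_0^\infty\big(1-w_k(u^{-1/\beta}V)\big)\,du,\qquad g=1+\sum_k2^{k+1}\ell_k.
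$$
The Lévy measure of the component is at most $\nu$, so $\mathbb Eg<\infty$. Moreover,
$$
\int_0^{2^{-k}g}w_k(u^{-1/\beta}V)\,du\ge2^{-k}g-\ell_k\ge2^{-k-1}g.
$$
On this range of $u$ we have $u^{-1/\beta}\ge(2^k/g)^{1/\beta}$. Keeping only this range in both variables of the energy gives
$$
\mathcal E_n(w_k\nu)\ge4^{-k-1}\,\mathbb E\Big[gg'\Big(\cosh\big(4^{k/\beta}(gg')^{-1/\beta}\langle V,V'\rangle_n\big)-1\Big)\Big].
$$
Hence the profile $\widetilde V$ of (3.3) satisfies (3.4) with $c=(2^k/\mathbb Eg)^{2/\beta}$. In the second case these values are unbounded, so (3.4) holds for all $c$. $\square$

### B.6 Self-similar processes

Constants in this section may depend on the processes and on the exponents chosen below. Enumerate the dyadic points of $(0,1]$ level by level, and set $y(0)=0$ for every path. Put $\Delta_{0,1}y=2y(1)$. For $j\ge1$ and $1\le i\le2^{j-1}$, put
$$
\Delta_{j,i}y=2y\big((2i-1)2^{-j}\big)-y\big((2i-2)2^{-j}\big)-y\big(2i\,2^{-j}\big).
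$$
Write $Q_j(y)=\sum_i(\Delta_{j,i}y)^2$.

**Lemma B.6.** *Let $G$ be a fractional Brownian motion with index $H_0$.*

*(i) For $H_1>H_0$ and all $J$, we have $\langle y,y\rangle_{2^J}\le C\sum_{j\le J}4^{jH_1}Q_j(y)$.*

*(ii) If $\mathcal E_\infty(\sigma)<\infty$, then $2^{j(2H_0-1/2)}\int Q_j\,d\sigma\to0$.*

*Proof.* (i) The left side is the smallest squared Cameron–Martin norm of a function interpolating $y$ on the grid. For compactly supported $f$ with $f(0)=0$, this squared norm is at most $C\int|\hat f(\xi)|^2|\xi|^{2H_0+1}d\xi$, by the spectral representation of $G$.

Let $\Lambda(t)=(1-|t|)^+$. The function $\sum_{j\le J}f_j$ interpolates $y$, where
$$
f_j(t)=\tfrac12\sum_i(\Delta_{j,i}y)\,\Lambda(2^jt-2i+1).
$$
The function $|\hat\Lambda(\xi)|^2|\xi|^{2H_0+1}$ is at most $C(1+|\xi|)^{2H_0-3}$, so its periodization is bounded. Scaling and Parseval's identity bound the norm of $f_j$ by $C2^{jH_0}Q_j(y)^{1/2}$. The triangle and Cauchy–Schwarz inequalities give (i).

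(ii) Work in the orthonormal coordinates of Section B.5. By the first term of (B.2), the matrix $\mathbf C=\int h\otimes h\,\sigma(dh)$ is Hilbert–Schmidt. Let $\lambda_1\ge\lambda_2\ge\dots$ be its eigenvalues.

Each $\Delta_{j,i}$ is a linear functional given by a finitely supported vector. The Gram matrix of these vectors has entries
$$
\operatorname{Cov}(\Delta_{j,i}G,\Delta_{j,l}G)=O\big(4^{-jH_0}(1+|i-l|)^{2H_0-4}\big).
$$
So $Q_j$ is a quadratic form of rank at most $2^j$ and operator norm at most $C4^{-jH_0}$. Since $(\lambda_k)$ is square summable,
$$
\int Q_j\,d\sigma\le C4^{-jH_0}\sum_{k\le2^j}\lambda_k=o\big(4^{-jH_0}2^{j/2}\big).\qquad\square
$$

*Proof of Theorem 3.3(i) and (ii).* For $j\ge1$, every $2^{jH}\Delta_{j,i}Y$ has the law of $\xi=2Y_1-Y_2$.

(i) Choose $r\in(0,\beta)$ and $H_1>H_0$ with $H>H_1+1/r$. Then
$$
\mathbb E\Big(\sum_j4^{jH_1}Q_j(Y)\Big)^{r/2}\le C\sum_j2^{j(1+rH_1-rH)}<\infty.
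$$
By Lemma B.6(i), $\sup_n\langle Y,Y\rangle_n<\infty$ almost surely. Apply the Cameron–Martin theorem conditionally on $Y$.

(ii) Suppose that the laws are not singular, and take $w$ from Lemma B.5. Split $Y$ into independent parts with Lévy measures $w\nu$ and $(1-w)\nu$. The second part vanishes with probability at least $b=\exp(-\int(1-w)\,d\nu)>0$. For the first part, the expectation of $Q_j$ is $\int Q_jw\,d\nu$. Since $2H-1\le2H_0-1/2$, Lemma B.6(ii) gives
$$
\liminf_j\mathbb P\big(2^{j(2H-1)}Q_j(Y)\le\epsilon\big)\ge b\quad\text{for every }\epsilon>0.
$$
On this event, at least half of the variables $(2^{jH}\Delta_{j,i}Y)^2$ are at most $4\epsilon$. Its probability is therefore at most $2\mathbb P(\xi^2\le4\epsilon)$. This tends to zero with $\epsilon$, because $\xi$ is a nondegenerate stable variable. We have a contradiction. $\square$

*Proof of Theorem 3.3(iii).* Let $\mu$ be the occupation measure of $U+S$, so that $\mu([0,t])=M((t-U)^+)$. For $j\ge1$, put $n=2^{j-1}$ and $I_i=((i-1)/n,i/n]$. Given $U$ and $S$, the variables $\Delta_{j,i}V$, $1\le i\le n$, are independent and centred normal with variances $\mu(I_i)$.

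*Singularity for $H_0\ge1/4$.* Since $\mu$ has no atoms, $Q_j(V)\to\mu([0,1])>0$ in probability, and almost surely along a subsequence. If the laws were not singular, Lemmas B.5 and B.6(ii) would give $\int Q_jw\,d\nu\to0$. By (3.2) and Fatou's lemma, $w=0$ almost everywhere. This is impossible, since $\nu$ is infinite and $\int(1-w)\,d\nu<\infty$.

*Singularity for $H_0\ge\rho/2$.* Let $\mathcal L$ be the linear space of paths on the dyadic points for which
$$
\sup_{s\ne t}\frac{|y(t)-y(s)|}{|t-s|^{\rho/2}\sqrt{\log(2/|t-s|)}}<\infty.\tag{B.10}
$$
The modulus of continuity of fractional Brownian motion gives $G\in\mathcal L$ almost surely.

Fix $\epsilon>0$. For small $h$ and $0\le k<h^{-2/3}$, the events
$$
\Big\{S((k+1)h)-S(kh)\le\epsilon h^{1/\rho},\quad|W((k+1)h)-W(kh)|\ge\sqrt{h\log(1/h)}\Big\}
$$
are independent, and each has probability $h^{1/2+o(1)}$. With probability tending to one as $h\downarrow0$, one of them occurs and $U+S(h^{1/3}+h)<1$. The path $V$ is continuous and satisfies $V(U+S(u))=W(u)$. So the supremum (B.10) for $V$ is almost surely at least $c\,\epsilon^{-\rho/2}$, with $c$ independent of $\epsilon$. Hence $V\notin\mathcal L$ almost surely.

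In (3.1), condition on everything except $\Gamma_1$. At most one value of $\Gamma_1$ puts the sum in $\mathcal L$, and the conditional law of $\Gamma_1$ has no atoms. Thus $G+Y\notin\mathcal L$ almost surely.

*Equivalence for $H_0<\min(\rho/2,1/4)$.* We construct a profile satisfying (3.4) for all $c$. Choose $H_1>H_0$ and $\kappa<\rho/2$ with

$$
2(H_1-\kappa)+(\rho-\tfrac12)^+<0.\tag{B.11}
$$

First we bound the number $N_j$ of intervals $I_i$ visited by both $U+S$ and $U'+S'$. The overshoot of $S$ over a level $r$ has density $\pi^{-1}\sin(\pi\rho)\,r^\rho(r+y)^{-1}y^{-\rho}$; see, for example, Owada and Samorodnitsky (2015, (3.5)). Therefore, for $x<i/n$,
$$
\mathbb P(x+S\text{ visits }I_i)\le C(i-nx)^{\rho-1}.
$$
Integrating over $U$ gives $\mathbb P(U+S\text{ visits }I_i)\le Cn^{\rho-1}$. By the strong Markov property, for $i_1<\dots<i_k$,
$$
\mathbb P(U+S\text{ visits }I_{i_1},\dots,I_{i_k})\le C^kn^{\rho-1}\prod_{l=2}^k(i_l-i_{l-1})^{\rho-1}.
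$$
Squaring and summing gives $\mathbb E\binom{N_j}k\le(Cs_j)^k$, where
$$
s_j=\sum_{i\le n}i^{2\rho-2}\le Cj\,2^{j(2\rho-1)^+}.
$$
By the binomial theorem,

$$
\mathbb E\exp(cN_j/s_j)\le2.\tag{B.12}
$$

Next we normalize the profile. Put $a_j=\max_i|\Delta_{j,i}V|$ and $R=1+\sup_j2^{j\kappa}a_j$. By the strong Markov property, $\mu(I_i)$ is stochastically dominated by $n^{-\rho}M(1)$, and $M(1)$ has all moments. Hence $\mathbb Ea_j^r\le C_r2^{j(1-r\rho/2)}$ for every $r>0$. It follows that $R$ has all moments.

Define
$$
T_j=\frac1{a_ja_j'}\sum_i(\Delta_{j,i}V)(\Delta_{j,i}V'),\qquad\Theta=\sum_{j\ge0}4^{j(H_1-\kappa)}|T_j|.
$$
For $j\ge1$, condition on $U,S,U',S'$ and on the absolute values of the differences at level $j$. Then $T_j$ is a Rademacher sum with at most $N_j$ nonzero coefficients, each bounded by one. Thus $\mathbb E\cosh(uT_j)\le\mathbb E\exp(u^2N_j/2)$.

By (B.12), the norm of $T_j$ in the Orlicz space of the function $\cosh-1$ is at most $C\sqrt{s_j}$. By (B.11), the series defining $\Theta$ converges in that norm. Its terms are bounded random variables, so $\mathbb E\cosh(c\Theta)<\infty$ for every $c>0$.

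Finally, let $\widetilde V$ be the profile (3.3) with $g=R^\beta$. It is a constant multiple of $V/R$. For every $J$,
$$
\Big|\sum_{j\le J}4^{jH_1}\sum_i\frac{(\Delta_{j,i}V)(\Delta_{j,i}V')}{RR'}\Big|\le\Theta.
$$
By Lemma B.6(i) and the contraction property of the energy, we may replace $\langle\cdot,\cdot\rangle_{2^J}$ in (3.4) by a constant multiple of this bilinear form. Writing $\widetilde{\mathbb E}$ for expectation under the changed law, we obtain
$$
\sup_n\widetilde{\mathbb E}\cosh\big(c\langle\widetilde V,\widetilde V'\rangle_n\big)\le C\,\mathbb E\big[(RR')^\beta\cosh(Cc\,\Theta)\big].
$$
The right side is finite for every $c>0$, by the Cauchy–Schwarz inequality. Theorem 3.2(i) completes the proof. $\square$
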